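\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Convex Output Lifting without Flatness\\ for Systems with Controllable Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output-lifted Learning Model Predictive Control (LMPC) builds a convex safe set and a convex terminal cost from trajectories of a flat system whose flat map is monotone on lines. We determine when such constructions exist if a trajectory is allowed to have several lifted outputs. We consider smooth discrete-time systems with open, possibly nonconvex constraints, whose linearizations along feasible trajectories are controllable in a fixed number of steps. We prove that a family of feasible trajectories containing the equilibrium can be continuously decoded from a compact convex set of lifted outputs if and only if it can be uniformly deformed to the equilibrium. In that case a box, a smooth finite-window map and as many outputs as inputs suffice, whether or not the system is flat. For stage costs with quadratic growth, we also find the exact infimum of the cost that a convex lifted upper bound can assign to a trajectory. Finally, we show that the strictly feasible two-sided trajectories admit smooth image representations over all compact subsets of the constraints exactly when they form a connected set. The results concern existence, and the window length may be large.
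\end{abstract}

\section{Introduction}

The guarantees of Model Predictive Control usually rest on a control invariant terminal set and a Control Lyapunov function defined on it. For iterative tasks, Learning Model Predictive Control (LMPC) obtains both from earlier runs \cite{lmpc}. If the dynamics are linear and the constraints convex, an average of feasible runs is feasible, so the stored states can be replaced by their convex hull. For nonlinear systems this fails, and the terminal constraint becomes a combinatorial choice among stored points.

Nair, Rosolia and Borrelli \cite{source} restored convexity for a class of nonlinear systems by averaging windows of flat outputs instead of states. They require a flat system, box constraints, and a flat map whose components are monotone along every line. The later work \cite{robust} replaces monotonicity by quasiconvex and quasiconcave bounds, and still requires flatness and boxes. Flatness is a restrictive differential-geometric property, and tests are known for its forward and backward versions \cite{kolar,backward}. Extensions allow shifts in both directions \cite{diwold} or exogenous feedback \cite{aranda}. These notions concern the dynamics alone and do not make the constraints convex. Exact linear immersions and embeddings also need special structure \cite{wang,kvalheim}. This leaves open which constrained systems can be lifted so that averaging data is always safe.

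In this work we answer this question for smooth systems with open constraints and controllable linearizations (Assumption~\ref{ass:ctrb}). We keep the finite window, the time-invariant reconstruction map and the convex set of lifted outputs. We give up the uniqueness of the lifted output, which the invariance argument of \cite{source} does not need. The contribution is threefold.

First, a compact convex lifting of a family of trajectories exists if and only if the family can be uniformly deformed to rest (Theorem~\ref{thm:main}). The deformations of different trajectories may be unrelated to one another. Whenever a continuous lifting exists in some dimension, there is a smooth one with box constraints and as many outputs as inputs.

Second, for costs satisfying Assumption~\ref{ass:cost}, we give an exact formula for the best cost bound that a convex lifted stage cost can certify (Theorem~\ref{thm:cost}).

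Third, we prove a constrained nonlinear counterpart of Willems' theorem that a linear behavior has an image representation exactly when it is controllable \cite{willems}. Under Assumption~\ref{ass:ctrb}, and up to an arbitrarily small constraint margin, the condition is connectedness of the set of trajectories (Theorem~\ref{thm:image}).

The proofs use three earlier ideas. Steering over blocks of inputs is familiar from multirate linearization \cite{grizzle}. Decoding marked blocks, and sending all other signals to a fixed point, follows factor theorems in symbolic dynamics \cite{boyle}. Our deformation condition is analogous to the bounded distance between walks in \cite{chandgotia}. The new difficulty is that a decoder on a convex set must pass continuously from meaningful to meaningless signals, while satisfying the dynamics and constraints exactly. We resolve it by writing a coarse description of a deformation into the lifted output. Wherever this description becomes inconsistent, the decoder slowly follows the deformation down to rest.

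Section~\ref{sec:pf} formulates the problem and Section~\ref{sec:prelim} gives two local lemmas. Section~\ref{sec:main} contains the construction and the three theorems. Section~\ref{sec:lmpc} derives the closed-loop properties, and Section~\ref{sec:ex} treats a non-flat system and systems with obstacles.

\section{Problem Formulation}\label{sec:pf}

Consider the constrained system
\begin{equation}\label{eq:sys}
x_{t+1}=f(w_t),\qquad w_t=(x_t,u_t)\in\W,
\end{equation}
where $\W\subseteq\R^n\times\R^m$ is open and $f:\W\to\R^n$ is smooth ($C^\infty$). The goal is the origin, with $0\in\W$ and $f(0)=0$. A sequence $w=(w_t)_{t\ge0}$ satisfying \eqref{eq:sys} is a \emph{feasible trajectory}, and the zero trajectory is called \emph{rest}. We write $|\cdot|$ for the maximum norm, $\|w\|=\sup_t|w_t|$, and $(\sigma w)_t=w_{t+1}$.

\begin{assumption}\label{ass:ctrb}
There is $L\ge1$ such that the Jacobian $\partial x_L/\partial(u_0,\dots,u_{L-1})$ has rank $n$ along every feasible trajectory.
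\end{assumption}

\begin{definition}\label{def:lift}
Let $\mathcal{Y}\subset\R^{p\times(R+1)}$ be compact and convex, and let $\F=(\F_x,\F_u):\mathcal{Y}\to\W$ be continuous. A sequence $y$ in $\R^p$ is \emph{admissible} if its lifted outputs
\[
\Y_t=[y_t,\dots,y_{t+R}],\qquad t\ge0,
\]
all lie in $\mathcal{Y}$. The pair $(\mathcal{Y},\F)$ is a \emph{convex lifting} if $w_t=\F(\Y_t)$ is a feasible trajectory for every admissible $y$. We then call $y$ a \emph{lift} of $w$. The lifting \emph{covers} a family $\D$ if every $w\in\D$ has a lift. It is a \emph{smooth box lifting} if $\mathcal{Y}$ is a box containing $0$, $\F$ extends smoothly to a neighborhood of $\mathcal{Y}$, and $\F(0)=0$.
\end{definition}

\begin{remark}
The construction of \cite{source} has this form when its flat map is continuous and is restricted to a compact convex set of lifted outputs that it maps into $\W$. Any linear system with compact convex constraints whose trajectories decode continuously, stage by stage, into those of \eqref{eq:sys} has this form too. In that case $y_t$ is its state-input pair and $R=1$.
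\end{remark}

\begin{definition}\label{def:deform}
A \emph{deformation} of $w$ is a path $\gamma(\theta)$, $\theta\in[0,1]$, of feasible trajectories from $\gamma(0)=0$ to $\gamma(1)=w$ that is continuous in $\|\cdot\|$ and has all values $\gamma_t(\theta)$ in a compact subset of $\W$. A family of deformations $(\gamma^w)_{w\in\D}$ is \emph{uniform} if one compact set serves for all of them and they are equicontinuous in $\theta$. If such a family exists, $\D$ is \emph{uniformly deformable}.
\end{definition}

The choice $w\mapsto\gamma^w$ need not be continuous, causal or compatible with time shifts.

For the results on costs we use a stage cost $c:\W\to[0,\infty)$ and write $J(w)=\sum_tc(w_t)$.

\begin{assumption}\label{ass:cost}
We have $c(0)=0$. On each compact subset of $\W$, the function $\ell=\sqrt c$ is Lipschitz and $c(w)$ is bounded below by a positive multiple of $|w|^2$.
\end{assumption}

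Positive definite quadratic costs qualify, as do their truncations $\min(1,c)$, which are used to approximate minimum-time problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{segment} is a vector $s=(w_0,\dots,w_{L-1},x_L)$. It is \emph{exact} if it satisfies \eqref{eq:sys} for $0\le t<L$. The $k$th \emph{block} of a trajectory is its segment starting at time $kL$.

Fix a compact set $\K\subset\W$ containing $0$. Let $\mathcal{S}$ be the set of initial segments of feasible trajectories with values in $\K$. It contains $0$ and all blocks of these trajectories. It is compact, since the trajectories form a compact set under pointwise convergence.

\begin{lemma}[Repair]\label{lem:repair}
Under Assumption~\ref{ass:ctrb}, there are $\delta>0$, $\kappa\ge1$, a compact set $\K'$ with $\K\subseteq\K'\subset\W$, and a smooth map $\rho$ on $\{s:\operatorname{dist}(s,\mathcal{S})<\delta\}$ such that:
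\begin{enumerate}
\item $\rho(s)$ is an exact segment with state-input pairs in $\K'$, and it has the same first and last states as $s$;
\item $\rho(s)=s$ if $s$ is exact;
\item the derivative of $\rho$ is bounded by $\kappa$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Coordinates]\label{lem:chart}
The constants $\delta,\kappa$ can be chosen so that the following also holds. For every $\bar s\in\mathcal{S}$ there is a selection $\pi$ of $mL-n$ of the input coordinates $u=(u_0,\dots,u_{L-1})$ with this property. Put $\Pi s=(x_0,\pi u,x_L)$. There is a smooth map $\phi$ from the open $\delta$-ball about $\Pi\bar s$ into the exact segments, with first and second derivatives bounded by $\kappa$, such that $\Pi\phi(z)=z$, and $\phi(\Pi s)=s$ for every exact $s$ with $|s-\bar s|<\delta$.
\end{lemma}

Both lemmas are proved in the Appendix. The data $\delta,\kappa,\K'$ depend only on the system and on $\K$.

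\section{Output Lifting without Flatness}\label{sec:main}

We first construct the map $\F$. We then use it to characterize convex safe sets, convex terminal costs and image representations.

\subsection{Construction of the Lifted Output Map}

An \emph{$\eps$-chain of length $q$ in $\K$} is a list of feasible trajectories $0=w^0,w^1,\dots,w^q$ with values in $\K$ and $\|w^{i+1}-w^i\|\le\eps$.

\begin{proposition}\label{prop:build}
Let Assumption~\ref{ass:ctrb} hold, let $0<\eps<\delta/(14\kappa)$, and fix $q\ge1$. Suppose that every $w\in\D$ is the end of an $\eps$-chain of length $q$ in $\K$. Then a smooth box lifting with $p=m$ and values in $\K'$ covers $\D$.
\end{proposition}

\begin{proof}
Until the last step we use $m+1$ outputs $y_t=(\xi_t,a_t)\in\R^m\times\R$. The scalar $a_t$ carries a symbol from a finite alphabet, and $\xi_t$ carries local coordinates.

\emph{Step 1: the alphabet.}
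Choose a finite $\eps$-dense subset of $\mathcal{S}$ containing $0$. Round each $s\in\mathcal{S}$ to a point of this subset within distance $\eps$, choosing $0$ whenever $|s|\le\eps$. For each point of the subset, fix $\pi$ and $\phi$ as in Lemma~\ref{lem:chart}.

A \emph{stack} is a tuple $A=(\bar s^0,\dots,\bar s^q)$ of these points with $\bar s^0=0$ and $|\bar s^{i+1}-\bar s^i|\le3\eps$. A pair of stacks $(A,A')$ is \emph{compatible} if, for each $i$, the last state of $\bar s^i$ is within $2\eps$ of the first state of $\bar s'^i$.

The symbols are a start symbol $\star$ and the triples $(A,A',j)$ with $(A,A')$ compatible and $0\le j<L$. The allowed transitions are
\begin{gather*}
(A,A',j)\to(A,A',j+1)\quad(j<L-1),\\
(A,A',L-1)\to(A',A'',0),\\
\star\to\star,\qquad\star\to(A,A',0).
\end{gather*}
Assign to the symbols $\alpha$ open intervals $I_\alpha$ whose closures are disjoint and avoid $0$. Place the closure of $I_\star$ in $(-2,-1)$ and the other intervals in $(-1,\bar a)$, for some $\bar a>0$. Let $a(\alpha)$ be the midpoint of $I_\alpha$. Let $\psi_\alpha:\R\to[0,1]$ be smooth, with compact support in $I_\alpha$ and $\psi_\alpha(a(\alpha))=1$. Define
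\[
v_t=\sum_{\alpha\to\alpha'}\psi_\alpha(a_t)\psi_{\alpha'}(a_{t+1})\in[0,1].
\]
If $v_t>0$, then $a_t,a_{t+1}$ encode an allowed transition.

\emph{Step 2: a slowly varying level.}
Choose an integer $M$ with $2M+1\ge L(q+1)$ and put
\[
h_t=\frac1{2M+1}\sum_{|j-t|\le M}\ \prod_{|i-j|\le M+2L}v_i .
\]
This is a moving average of numbers in $[0,1]$. Each of the products contains all $v_i$ with $|i-t|\le2L$. Hence $h_t\in[0,1]$ and
\begin{gather}
|h_{t+L}-h_t|\le1/(q+1),\label{eq:slow}\\
h_t>0\ \Longrightarrow\ v_i>0\ \text{ for }|i-t|\le2L.\label{eq:valid}
\end{gather}

Let $r=2M+3L+1$ and $R=2r$. We index output sequences from $-r$, so that $\Y_t=[y_{t-r},\dots,y_{t+r}]$. The box $\mathcal{Y}$ is given by $|\xi_i|\le3$ in all columns, $a_i\in[-2,\bar a]$ for $i<t$, and $a_i\in[-1,\bar a]$ for $i\ge t$. In particular the current symbol is never $\star$.

\emph{Step 3: the decoder.}
Take a smooth partition of unity $\omega_0,\dots,\omega_{q+1}$ on $[0,1]$ with $\omega_i(h)=0$ whenever $|(q+1)h-i|\ge1$. Then $\omega_0(0)=\omega_{q+1}(1)=1$.

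We define $\F$ on the open set where all $|\xi_i|<4$ and $a_t$ is outside the closure of $I_\star$. If $a_t$ lies in none of the intervals, set $\F(\Y_t)=0$. Otherwise let $(A,A',j)$ be its symbol and put $b=t-j$. Split
\[
(\xi_b,\dots,\xi_{b+L-1})=(\zeta,\nu)\in\R^n\times\R^{mL-n},
\]
and split the next $L$ vectors as $(\zeta',\nu')$.

For $i\le q$, let $X^i$ be the first state of $\bar s^i$. Put $X^{q+1}=X^q+\eps\zeta$ and
\[
X(A,\zeta,h)=\sum_{i=0}^{q+1}\omega_i(h)X^i .
\]
Define $X'^i$ from $A',\zeta'$ in the same way. Let $\pi,\phi$ belong to $\bar s^q$, and let $\bar u$ be the input vector of $\bar s^q$. Add to the stack the top layer
\[
\bar s^{q+1}=\phi\big(X^{q+1},\ \pi\bar u+\eps\nu,\ X'^{q+1}\big).
\]
By compatibility, the argument of $\phi$ is within $6\eps$ of $\Pi\bar s^q$. Thus the top layer is defined, and consecutive layers differ by at most $6\kappa\eps$.

Let $\tilde s$ be the segment $\sum_{i=0}^{q+1}\omega_i(h_b)\bar s^i$ with its last state replaced by $X(A',\zeta',h_{b+L})$. Its first state is $X(A,\zeta,h_b)$.

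Put $i_0=\min(q,\lfloor(q+1)h_b\rfloor)$. By \eqref{eq:slow}, every index with positive weight at $h_b$ or at $h_{b+L}$ is within $2$ of $i_0$. Also, each $X'^i$ is within $2\eps$ of the last state of $\bar s^i$. Therefore
\begin{equation}\label{eq:close}
|\tilde s-\bar s^{i_0}|\le12\kappa\eps+2\eps\le14\kappa\eps<\delta .
\end{equation}
We define $\F(\Y_t)$ to be the state-input pair with index $j$ in $\rho(\tilde s)$. It lies in $\K'$ and depends only on $\Y_t$.

If $h_b=h_{b+L}=0$, then $\tilde s=0$ and $\F(\Y_t)=0$. By \eqref{eq:valid} this happens whenever $v_t=0$. So $\F$ vanishes on the open set where $a_t$ is outside the supports of all $\psi_\alpha$. It is smooth on each open set $\{a_t\in I_\alpha\}$, and together these sets cover its domain. Hence $\F$ is smooth and $\F(0)=0$.

\emph{Step 4: every admissible sequence gives a trajectory.}
Fix $t\ge0$. If $h_i=0$ for all $t-L\le i\le t+L+1$, then $w_t=w_{t+1}=0$ and \eqref{eq:sys} holds. Otherwise $v_t>0$ by \eqref{eq:valid}, so the symbols at $t$ and $t+1$ form an allowed transition.

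If this transition stays within a block, then $w_t$ and $w_{t+1}$ are consecutive pairs of the same exact segment. If it starts a new block, the last state of the old segment and the first state of the new one both equal $X(A',\zeta',h_{b+L})$, because $\rho$ preserves end states. In both cases $x_{t+1}=f(w_t)$.

\emph{Step 5: every $w\in\D$ has a lift.}
Round the $k$th blocks of a chain ending at $w$. This gives a stack $A_k$, and each pair $(A_k,A_{k+1})$ is compatible. Set $y_t=(0,a(\star))$ for $t<0$, and $a_{kL+j}=a((A_k,A_{k+1},j))$. On block $k$, whose input vector in $w$ we denote by $u$, choose
\begin{equation}\label{eq:enc}
(\zeta,\nu)=\eps^{-1}\big(x_{kL}-X^q,\ \pi(u-\bar u)\big),
\end{equation}
where $X^q,\pi,\bar u$ belong to $A_k$. Then $|\xi_t|\le1$, all $v_t=1$, and $h_t=1$ for $t\ge0$. So $\tilde s=\bar s^{q+1}$, which by Lemma~\ref{lem:chart} is the $k$th block of $w$. The map $\rho$ fixes it.

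The same argument lifts every feasible $w'$ with $\|w'-w\|\le\eps$. We keep the symbols of $w$ and apply \eqref{eq:enc} to $w'$, which gives $|\xi_t|\le2$.

\emph{Step 6: reduction to $m$ outputs.}
Choose disjoint closed cubes $O_\alpha$, with $O_\star\subset(-1,0)^m$ and the others in $(0,1)^m$. Let $\Lambda_\alpha$ be an affine bijection of $O_\alpha$ onto $[-3,3]^m\times\{a(\alpha)\}$. Let $\chi_\alpha:\R^m\to[0,1]$ be smooth, supported in the interior of $O_\alpha$, and equal to $1$ on the preimage of $[-2,2]^m\times\{a(\alpha)\}$.

The smooth map $\Lambda=\sum_\alpha\chi_\alpha\Lambda_\alpha$ sends $0$ to $0$. It sends $[-1,1]^m$ into $[-3,3]^m\times[-2,\bar a]$, and $[0,1]^m$ into $[-3,3]^m\times[-1,\bar a]$. Apply $\Lambda$ to each column before applying $\F$. Take as the new box $[-1,1]^m$ in the columns $i<t$ and $[0,1]^m$ in the others. Every lift from Step~5 is obtained by using $\Lambda_\alpha^{-1}$ at each time.
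\end{proof}

\subsection{Convex Safe Set}

Given a convex lifting and lifts $y^i$ of stored runs, define as in \cite{source}
\[
\mathcal{CS}=\operatorname{conv}\{\Y^i_k:\ i\text{ stored},\ k\ge0\}.
\]
A convex combination of time shifts of admissible sequences is admissible. Hence $\Y=\sum\lambda^i_k\Y^i_k$ and $\Y^+=\sum\lambda^i_k\Y^i_{k+1}$ satisfy
\begin{equation}\label{eq:inv}
\F(\Y)\in\W,\qquad f(\F(\Y))=\F_x(\Y^+),
\end{equation}
so $\F_x(\mathcal{CS})$ is control invariant. The next theorem states exactly when this construction is available.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:ctrb} hold, and let $\D$ be a family of feasible trajectories containing rest. The following are equivalent.
\begin{enumerate}
\item[(a)] Some convex lifting covers $\D$.
\item[(b)] $\D$ is uniformly deformable.
\item[(c)] A smooth box lifting with $p=m$ covers $\D$.
\end{enumerate}
The lifting in (c) can be chosen to interpolate nearby data, in the following sense. There are $\eps,\kappa>0$ such that, for each $w\in\D$, the feasible trajectories $w'$ with $\|w'-w\|\le\eps$ have lifts $y(w')$ that are affine in $w'$. A convex combination $\sum\lambda_iy(w^i)$ of these lifts decodes to a trajectory $\hat w$ with
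\begin{gather*}
\hat x_{kL}=\sum_i\lambda_ix^i_{kL}\quad(k\ge0),\\
\Big\|\hat w-\sum_i\lambda_iw^i\Big\|\le\kappa\max_{i,j}\|w^i-w^j\|^2 .
\end{gather*}
\end{theorem}

\begin{proof}
Suppose (a) holds. Let $y$ and $y^0$ be lifts of $w$ and of rest. Then
\[
\gamma^w_t(\theta)=\F\big(\theta\Y_t+(1-\theta)\Y^0_t\big)
\]
is a deformation with values in the compact set $\F(\mathcal{Y})$. These deformations are equicontinuous, because $\mathcal{Y}$ is bounded and $\F$ is uniformly continuous. This proves (b).

Suppose (b) holds with compact set $\K$. Take $\delta,\kappa$ for $\K$ and fix $\eps<\delta/(14\kappa)$. By equicontinuity there is $q$ such that $\gamma^w(i/q)$, $0\le i\le q$, is an $\eps$-chain for every $w\in\D$. Proposition~\ref{prop:build} gives (c). Clearly (c) implies (a).

For the last statement, use the lifts from Steps~5 and~6. They share their symbols and are affine in $w'$. Their convex combination therefore has $h_t=1$. If $s^i$ is the $k$th block of $w^i$, the $k$th block of $\hat w$ is $\phi(\sum\lambda_i\Pi s^i)$. Its first state is $\sum\lambda_ix^i_{kL}$. Since $s^i=\phi(\Pi s^i)$, the estimate follows from Taylor's formula at $\sum\lambda_i\Pi s^i$.
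\end{proof}

\begin{remark}
Adding all time shifts to $\D$ preserves (b). If the lifts of the first $L$ shifts are stored, then $\F_x(\mathcal{CS})$ contains the ordinary convex hull of the simultaneous states of runs that are $\eps$-close to a common $w\in\D$. Averages of distant runs are also safe, but they may decode to rest.
\end{remark}

\begin{remark}
If $\D$ contains all feasible trajectories near rest, no Lipschitz decoder can use $p<m$. Indeed, by Lemma~\ref{lem:repair}, every sufficiently small input sequence of length $T$ applied from $x_0=0$ extends to such a trajectory. So a Lipschitz image of a subset of $\R^{p(T+R)}$ has interior points in $\R^{mT}$. This gives $p(T+R)\ge mT$ for every $T$.
\end{remark}

\subsection{Convex Terminal Cost}

Consider a convex lifting with $0\in\mathcal{Y}$ and $\F(0)=0$. A \emph{convex stage cost} for it is a convex function $C$ on $\mathcal{Y}$ with
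\[
C(0)=0,\qquad C\ge c\circ\F .
\]
As in \cite{source}, it generates costs-to-go $\mathcal{C}^i_k=\sum_{t\ge k}C(\Y^i_t)$, whose barycentric interpolation is a convex terminal cost on $\mathcal{CS}$. We ask how close these values can be to the true cost. Define
\[
\hat J(\gamma)=\sum_{t\ge0}\max_{\theta\in[0,1]}c(\gamma_t(\theta)),\qquad
\hat J(w)=\inf_\gamma\hat J(\gamma),
\]
where the infimum is over the deformations of $w$.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:ctrb} and~\ref{ass:cost} hold.
\begin{enumerate}
\item For every convex lifting with a convex stage cost $C$, every lift of $w$ satisfies $\sum_tC(\Y_t)\ge\hat J(w)$.
\item Let $(\gamma^w)_{w\in\D}$ be a uniform family with $|\gamma^w_t(\theta)|\le e_t$ for all $w,t,\theta$, where $\sum e_t^2<\infty$. For every $\eta>0$ there are a smooth box lifting with $p=m+1$ and a convex stage cost $C$ such that every $w\in\D$ has a lift with
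\[
\sum_{t\ge0}C(\Y_t)\le\hat J(\gamma^w)+\eta .
\]
\end{enumerate}
In particular, for each feasible $w$, the infimum of $\sum_tC(\Y_t)$ over all convex liftings, convex stage costs and lifts of $w$ equals $\hat J(w)$.
\end{theorem}

\begin{proof}
1) The path $\gamma_t(\theta)=\F(\theta\Y_t)$ is a deformation of $w$, and
\[
c(\gamma_t(\theta))\le C(\theta\Y_t)\le\theta C(\Y_t)\le C(\Y_t).
\]

2) We use Steps~1--5 of Proposition~\ref{prop:build} with the chains $\gamma^w(i/q)$, and place the intervals $I_\alpha$ so that $a_t$ also bounds the cost. Let $\kappa_c$ be a Lipschitz constant of $\ell$ on $\K'$ and put $B=14\kappa^2\kappa_c$. Neither constant depends on $\eps$.

Call $\alpha=(A,A',j)$ \emph{quiet} if both stacks consist of zero segments. Place the intervals of quiet symbols in $(-1,0)$. For any other triple, let $\bar w^i_j$ be the pair with index $j$ in $\bar s^i$, put
\[
\beta_\alpha=\Big(\max_{i\le q}\ell(\bar w^i_j)+B\eps\Big)^2,
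\]
and place $I_\alpha$ in $(\beta_\alpha,\beta_\alpha+\eps^2)$. Define
\[
C(\Y_t)=\max(a_t,0)+B^2\eps^2\Xi_t^2,\quad\Xi_t=\max_{|i-t|\le2L}|\xi_i| .
\]
This function is convex and vanishes at $0$.

We check that $C\ge c\circ\F$. If $a_t$ encodes no symbol, then $\F(\Y_t)=0$. If its symbol is not quiet, \eqref{eq:close} and Lemma~\ref{lem:repair} give $|\rho(\tilde s)-\bar s^{i_0}|\le14\kappa^2\eps$, so $c(\F(\Y_t))\le\beta_\alpha<a_t$. If its symbol is quiet, only the top layer can be nonzero and $|\tilde s|\le\kappa\eps\Xi_t$. Then $\ell(\F(\Y_t))\le\kappa_c\kappa^2\eps\Xi_t\le B\eps\Xi_t$.

It remains to bound $C$ along the lifts of Step~5. Put
\[
\bar e_k=\max_{kL\le t\le(k+1)L}e_t,\qquad\Theta=\sum_{k\ge0}\min(\eps,\bar e_k)^2 .
\]
By dominated convergence, $\Theta\to0$ as $\eps\to0$.

If $\bar e_k\le\eps$, the stack $A_k$ is zero. So the symbol fails to be quiet at no more than $2L\Theta/\eps^2$ times $t\ge0$. At those times
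\[
\sqrt{a_t}\le\max_\theta\ell(\gamma^w_t(\theta))+(\kappa_c+B+1)\eps ,
\]
and at all other times $a_t<0$. Moreover, \eqref{eq:enc} gives $\eps|\xi_t|\le\min(\eps,\bar e_k)$ on block $k$. Minkowski's inequality now yields
\begin{align*}
\sum_tC(\Y_t)\le{}&\Big(\hat J(\gamma^w)^{1/2}+(\kappa_c+B+1)\sqrt{2L\Theta}\Big)^2\\
&+B^2L(4L+1)\Theta .
\end{align*}
Since $\hat J(\gamma^w)\le\kappa_c^2\sum e_t^2$ for all $w$, one sufficiently small $\eps$ proves 2).

Finally, if $\hat J(\gamma)<\infty$, then $e_t=\max_\theta|\gamma_t(\theta)|$ is square summable by Assumption~\ref{ass:cost}. So 2) applies to the single deformation $\gamma$. Together with 1), this proves the last claim.
\end{proof}

\begin{remark}
Always $\hat J(w)\ge J(w)$, with equality if $w$ can be deformed to rest without raising any stage cost. The gap can be positive. If every path in $\W$ from $w_0$ to the origin reaches the cost $c(w_0)+\eta$, then $\hat J(w)\ge J(w)+\eta$. No increase in the lifted dimension removes this gap.
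\end{remark}

\subsection{Image Representations}

For two-sided trajectories, the uniformity in Definition~\ref{def:deform} turns out to be automatic. Let $\mathfrak{B}(\K)$ be the set of solutions $(w_t)_{t\in\mathbb{Z}}$ of \eqref{eq:sys} with values in $\K$. Let $\mathfrak{B}$ be the union of these sets over all compact $\K\subset\W$, with the metric of $\|\cdot\|$.

\begin{theorem}\label{thm:image}
Under Assumption~\ref{ass:ctrb}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathfrak{B}$ is connected.
\item[(b)] For every compact $\K\subset\W$ there are $R$ and a smooth map $\F:[0,1]^{m\times(R+1)}\to\W$ such that the set of sequences
\[
w_t=\F(y_t,\dots,y_{t+R}),\qquad y\in([0,1]^m)^{\mathbb{Z}},
\]
contains $\mathfrak{B}(\K)$ and is contained in $\mathfrak{B}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may restrict to sets $\K$ containing $0$. Each set in (b) is a continuous image of a convex set and contains rest. Their union is $\mathfrak{B}$, so (b) implies (a).

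Assume (a). Proposition~\ref{prop:build} holds for two-sided chains with the same proof. The symbol $\star$ is then unnecessary, and the box in Step~6 becomes $[0,1]^{m\times(R+1)}$.

\emph{Each $w\in\mathfrak{B}$ has a deformation.}
Let $w\in\mathfrak{B}(\K)$ and $w'\in\mathfrak{B}$ satisfy $\|w'-w\|<\delta$. Applying $\rho$ to each block of $(1-\theta)w+\theta w'$ gives a Lipschitz path of trajectories from $w$ to $w'$ with values in $\K'$. So the equivalence relation of being joined by a path with values in a compact subset of $\W$ has open classes. By (a) there is only one class.

\emph{Pieces of trajectories can be concatenated.}
Let $w\in\mathfrak{B}(\K)$. Its deformation provides a chain, so Proposition~\ref{prop:build} gives a lifting that covers $w$. Replacing the distant past of a lift by zeros gives a member of $\mathfrak{B}$ that is at rest in the distant past and equals $w$ for $t\ge-L$. Now change the last state of its segment on $[-L,0]$ and apply $\rho$. This shows that every state within $\delta$ of $x_0$ can be reached from rest, using pairs from one compact subset of $\W$.

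In the same way, replacing the distant future of the lift by zeros shows that these states can be steered to rest. The states $x_0$ of members of $\mathfrak{B}(\K)$ form a compact set, so a single compact subset of $\W$ suffices for all of them. Consequently, any countable list of finite pieces of members of $\mathfrak{B}(\K)$ occurs within one trajectory $w^*\in\mathfrak{B}$, which returns to rest between the pieces.

\emph{The chains can be chosen uniformly.}
Take compact sets $\K_j\subset\W$ containing $0$ such that every compact subset of $\W$ lies in one of them. Fix for each $\K_j$ a value $\eps_j$ allowed by Proposition~\ref{prop:build}. Let $\D_{j,q}$ be the set of ends of two-sided $\eps_j$-chains of length $q$ in $\K_j$. This set is shift invariant, and by compactness it is closed under pointwise limits.

Suppose that no $\D_{j,q}$ contains $\mathfrak{B}(\K)$. Then for each $(j,q)$, some finite piece of a member of $\mathfrak{B}(\K)$ occurs in no member of $\D_{j,q}$. Concatenate all these pieces into $w^*$. This trajectory has a deformation, so it lies in some $\D_{j,q}$, a contradiction. Hence $\mathfrak{B}(\K)\subseteq\D_{j,q}$ for some $(j,q)$, and Proposition~\ref{prop:build} gives (b).
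\end{proof}

\begin{remark}
The margin between $\K$ and $\W$ in (b) cannot be removed in general. For $x_{t+1}=x_t/2+u_t$ with $|x|\le2$ and $|u|\le1$, the constant trajectory $(2,1)$ cannot be reached from rest. If free outputs generated exactly this closed set of trajectories, splicing two lifts would reach it.
\end{remark}

\section{Properties of the Resulting LMPC}\label{sec:lmpc}

We now verify that the closed-loop argument of \cite{lmpc,source} applies to these liftings, with the true stage cost $c$. Fix a convex lifting with a convex stage cost, and stored lifts with $\mathcal{C}^i_0<\infty$. Let $\K'\subset\W$ be compact and contain $\F(\mathcal{Y})$. For a horizon $N\ge1$, consider
\begin{equation}\label{eq:op}
\begin{aligned}
\min\quad&\sum_{k=0}^{N-1}c(w_{k|t})+\sum_{i,k}\lambda^i_k\mathcal{C}^i_k\\
\text{s.t.}\quad&x_{k+1|t}=f(w_{k|t}),\ w_{k|t}\in\K'\ \ (0\le k<N),\\
&x_{0|t}=x_t,\quad x_{N|t}=\F_x\Big(\sum_{i,k}\lambda^i_k\Y^i_k\Big).
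\end{aligned}
\end{equation}
The variables are the inputs and finitely supported convex weights $\lambda$. There are no integer variables.

The \emph{shifted candidate} of a feasible point drops its first pair, appends $\F(\sum\lambda^i_k\Y^i_k)$, and moves each weight from $(i,k)$ to $(i,k+1)$. The controller applies the first input of a feasible point, whose objective value we call $V_t$. For $t\ge1$ this point must be no worse than the shifted candidate. Any minimizer qualifies.

\begin{theorem}\label{thm:lmpc}
Let Assumption~\ref{ass:cost} hold and let \eqref{eq:op} be feasible at $t=0$. Then it is feasible for all $t$, and the closed-loop trajectory $w$ stays in $\K'$, converges to the origin and satisfies $J(w)\le V_0$. If $x_0$ is the initial state of a stored run $w^i$, one can take $V_0\le\mathcal{C}^i_0$. For the lifts in Theorem~\ref{thm:cost}, part 2), this gives $J(w)\le\hat J(\gamma^{w^i})+\eta$.
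\end{theorem}

\begin{proof}
The shifted candidate is feasible by \eqref{eq:inv}. For $\Y=\sum\lambda^i_k\Y^i_k$, convexity gives
\[
c(\F(\Y))\le C(\Y)\le\sum_{i,k}\lambda^i_k\big(\mathcal{C}^i_k-\mathcal{C}^i_{k+1}\big).
\]
Hence $0\le V_{t+1}\le V_t-c(w_t)$. Summing gives $J(w)\le V_0$, and Assumption~\ref{ass:cost} then gives $w_t\to0$. The first $N$ steps of $w^i$, with $\lambda^i_N=1$, form a feasible point of value at most $\mathcal{C}^i_0$.
\end{proof}

\begin{remark}
If the terminal term in \eqref{eq:op} is replaced by the true cost of the decoded tail, the same proof gives $J(w)\le J(w^i)$, but that term need not be convex. With either cost, a new run can be stored under the same $\F$ if it is covered. We do not claim that every closed-loop run is covered, so a new lifting may be needed between iterations.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A System that Is Not Flat}

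Suppose only that the linearization at the origin is controllable. Then Assumption~\ref{ass:ctrb} holds on a small ball $\W$. Apply Lemma~\ref{lem:repair} with $\K=\{0\}$. For feasible $w$ with $\|w\|<\delta$, applying $\rho$ to the blocks of $\theta w$ gives a uniform family of deformations. So every such system has a smooth box lifting with $m$ outputs that covers all small trajectories.

An instance, with state $x=(z,z')$, is
\begin{equation}\label{eq:nonflat}
z_{t+1}=z'_t+z_tu_t,\qquad z'_{t+1}=u_t .
\end{equation}
The direction $\partial f/\partial u=(z,1)$ varies along each fibre of $f$, so \eqref{eq:nonflat} fails the necessary condition for forward flatness in \cite[Theorem~6]{kolar}.

The reasoning behind that condition also shows that ``smooth'' cannot be replaced by ``real analytic'' in Theorem~\ref{thm:main}(c). Suppose an analytic box lifting covered all small trajectories of \eqref{eq:nonflat}. Restrict $\F$ to outputs in the intersection of the $R+1$ column boxes. Such outputs are free, and they generate all covered trajectories from time $R$ on. So the restricted map $\F_x$ is not constant.

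Let $y_i$ and $y_j$ be the first and last outputs on which $x_0$ depends. Then $x_1$ depends on $y_{j+1}$ and not on $y_i$. Differentiate $z_1=z'_0+z_0z'_1$ with respect to a component of $y_{j+1}$ on which $x_1$ depends. This gives $\partial z_1=z_0\,\partial z'_1$, so $\partial z'_1\not\equiv0$. By analyticity, $z_0=\partial z_1/\partial z'_1$ on a dense open set, and hence $z_0$ does not depend on $y_i$. Neither does $z'_0=z_1-z_0z'_1$, which contradicts the choice of $i$.

\subsection{Circling an Obstacle}

Identify the plane with $\mathbb{C}$. Consider $x_{t+1}=x_t+u_t$ with $1<|x-2|_2<3$ and $|u|_2<1$, where $|\cdot|_2$ is the modulus. The dynamics are linear, and Assumption~\ref{ass:ctrb} holds with $L=1$. The trajectory $x_t=2+2e^{\mathrm{i}t/4}$ is feasible.

Seen from the point $2$, any two allowed states at distance less than $1$ subtend an angle smaller than $\pi/2$. Take two feasible trajectories that are less than $1$ apart at all times. The four signed angles around $x_t,x_{t+1},x'_{t+1},x'_t$ sum to a multiple of $2\pi$, hence to zero. So the angles accumulated by the two trajectories differ by less than $\pi$ at all times.

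Subdividing a deformation now shows that every deformable trajectory has bounded accumulated angle. By Theorem~\ref{thm:main}, no convex lifting of any dimension covers both rest and the circling trajectory.

\subsection{Reaching a Goal among Obstacles}

Obstacles cause no such obstruction for exponentially convergent runs of a sufficiently finely discretized system. Consider
\[
f(x,u)=x+\tau g(x,u),\qquad g(x,u)=g_0(x)+G(x)u,
\]
where $g$ is smooth on $\R^{n+m}$, $g(0)=0$, and the linearization of $\dot x=g(x,u)$ at the origin is stabilizable. Let $\W=\mathcal{X}\times\mathcal{U}$, where $\mathcal{X}$ is any open set containing $0$ and $\mathcal{U}$ is an open convex set containing $0$. Let $c$ be quasiconvex on $\R^{n+m}$ and satisfy Assumption~\ref{ass:cost}.

\begin{proposition}\label{prop:fast}
Fix a compact set $\K_0\subset\W$ and $M_0,\mu_0>0$. Let $\D_\tau$ consist of the feasible trajectories with values in $\K_0$ and $|w_t|\le M_0e^{-\mu_0\tau t}$. For all sufficiently small $\tau>0$, the family $\D_\tau$ has deformations satisfying the hypothesis of Theorem~\ref{thm:cost}, part 2), with
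\[
\tau\hat J(\gamma^w)\le\tau\sum_{t\ge0}\sup_{k\ge t}c(w_k)+O(\tau)
\]
uniformly in $w\in\D_\tau$.
\end{proposition}

\begin{proof}
All implied constants are independent of $w$, $t$ and $\tau$. Enclose $\K_0\cup\{0\}$ in a compact set $\mathcal{X}_0\times\mathcal{U}_0\subset\W$ with $\mathcal{U}_0$ convex. Choose an integer $T$ with $e^{-\mu_0\tau T}\le\tau$. Let the reference $\bar w=(\bar x,\bar u)$ run along the polygonal path with vertices
\[
w,\ \sigma w,\ \dots,\ \sigma^Tw,\ 0 .
\]
Then $|\bar w_t|\le M_0e^{-\mu_0\tau t}$, and $\bar w_t$ is within $O(\tau)$ of $\mathcal{X}_0\times\mathcal{U}_0$.

The defect $d_t=\bar x_{t+1}-f(\bar w_t)$ vanishes at the vertices and is $O(\tau^2e^{-\mu_0\tau t})$ along the path. On an edge between two shifts, this holds because $g$ is affine in $u$ and $|x_{k+1}-x_k|=O(\tau e^{-\mu_0\tau k})$. On the last edge it holds because $|w_{t+T}|\le M_0\tau e^{-\mu_0\tau t}$.

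Choose a gain $K$ for which the linearized closed-loop matrix $H$ is Hurwitz. In a suitable induced norm, $I+\tau H$ has norm at most $1-2\mu\tau$ for small $\tau$, where $0<\mu<\mu_0$. Track the reference from the state $\bar x_0$ with the input $\bar u_t+Kz_t$, where $z_t$ is the state error. Then $z_0=0$ and
\[
z_{t+1}=(I+\tau H+\tau E_t)z_t-d_t,\quad E_t=O(|\bar w_t|+|z_t|).
\]
The sum $\sum_t\tau|\bar w_t|$ is bounded. So, as long as the errors stay below a small fixed constant, a product of $l$ consecutive matrices in this recursion has norm $O(e^{-\mu\tau l})$. Induction on $t$ gives
\[
|z_t|=O(\tau e^{-\mu\tau t}).
\]
For small $\tau$ the tracking trajectories therefore lie in one compact subset of $\W$ and have a common exponential bound. They equal the references at the vertices.

The difference of two tracking trajectories obeys a recursion of the same kind, with initial value at most $\|\bar w-\bar w'\|$ and forcing $O(\tau\|\bar w-\bar w'\|)$. It is therefore $O(\|\bar w-\bar w'\|)$. The polygon has $T+1$ edges of length at most $2M_0$. Traversing it backwards thus gives, for fixed $\tau$, a uniform family of deformations.

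By quasiconvexity, $c(\bar w_t)\le\sup_{k\ge t}c(w_k)$. Hence
\[
\ell(\gamma^w_t(\theta))\le\sup_{k\ge t}\ell(w_k)+O(\tau e^{-\mu\tau t}).
\]
The first term on the right is $O(e^{-\mu_0\tau t})$. Squaring, multiplying by $\tau$ and summing over $t$ proves the estimate.
\end{proof}

If the discretized system also satisfies Assumption~\ref{ass:ctrb}, then Theorems~\ref{thm:main}, \ref{thm:cost} and~\ref{thm:lmpc} apply to $\D_\tau$. This includes the Euler model of a fully actuated robot arm, for which $L=2$, with convex torque limits and arbitrary obstacles. A single convex safe set then contains runs that pass an obstacle on different sides. Along runs with non-increasing stage cost, the convex cost bound, scaled by $\tau$, matches the true cost $\tau J$ up to $O(\tau)$.

\section{Conclusion}

For smooth systems with open constraints and controllable linearizations, we have shown that a compact convex lifting exists exactly when the trajectories can be uniformly deformed to rest. The same deformations determine the best convex upper bound on the cost. Neither flatness nor monotonicity is needed.

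The lifts we construct carry a clock and a description of a deformation, so they are not memoryless outputs of the state. The alphabet and the window can be large, and we make no claim about computation time. Efficient constructions remain open, as do extensions to nonsmooth dynamics and to systems that violate Assumption~\ref{ass:ctrb}, such as the unicycle at rest.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:repair}}

Let $\Delta(s)=(x_{t+1}-f(w_t))_{0\le t<L}$. Let $D(s)$ be its Jacobian with respect to all entries of $s$ other than $x_0$ and $x_L$. By Assumption~\ref{ass:ctrb}, the linearized dynamics along any $s\in\mathcal{S}$, with any additive forcing, have a solution with zero first and last state. So $D(s)$ has full row rank on $\mathcal{S}$.

For $\mu\in\R^{nL}$, regard $D(s)^\top\mu$ as a segment with zero end states, and consider the map
\[
(s,\mu)\mapsto\big(s,\ \Delta(s+D(s)^\top\mu)\big).
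\]
It fixes each point of the compact set $\mathcal{S}\times\{0\}$. It is a local diffeomorphism at these points, because $DD^\top$ is invertible. It is therefore a diffeomorphism between two neighborhoods of that set.

For $s$ near $\mathcal{S}$, let $(s,\mu(s))$ be the preimage of $(s,0)$, and put $\rho(s)=s+D(s)^\top\mu(s)$. Then $\Delta(\rho(s))=0$, and the end states are unchanged. If $s$ is exact, injectivity gives $\mu(s)=0$. On a sufficiently small compact neighborhood of $\mathcal{S}$, the pairs of $\rho(s)$ lie in a compact subset of $\W$ and the derivative of $\rho$ is bounded. This gives $\delta$, $\K'$ and $\kappa$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:chart}}

The exact segments form a manifold with coordinates $(x_0,u)$. At a point of $\mathcal{S}$, choose $n$ input coordinates that give a nonsingular minor of $\partial x_L/\partial u$, and let $\pi$ select the remaining ones. By the inverse function theorem, $\Pi$ maps a neighborhood of that point in the manifold diffeomorphically onto an open set. After shrinking this neighborhood, the inverse $\phi$ has bounded first and second derivatives.

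The same $\pi$ and $\phi$ satisfy the statement, with a common radius, for all $\bar s\in\mathcal{S}$ in a smaller neighborhood of the point. Finitely many of these smaller neighborhoods cover $\mathcal{S}$. Decrease $\delta$ to the smallest of the radii and increase $\kappa$ to the largest of the bounds, where necessary. Lemma~\ref{lem:repair} remains valid after these changes. \hfill$\blacksquare$

\end{document}
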